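# Sparse Linear Regression: A Short Proof of Support Identification by Sequential Convex Relaxation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The main theorem of Bi, Yang and Pan (2024) concerns their algorithm iSCRA-TL1. It states that, under a restricted null space property, at most $r$ inexact truncated $\ell_1$-norm regularized problems identify the support of an $r$-sparse regression vector, and it bounds the distance from each iterate to the oracle estimator. We derive this theorem, with the same constants, from one comparison inequality applied at two points. No a priori bound on the iterates is needed, and the last iteration needs no estimate of its own. The argument also shows that the final error is at most linear in the accuracy of the last subproblem. One constant in the original hypotheses is printed with a missing square. We correct it and show by an example that the statement is false without a correction.

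**Keywords:** sparse linear regression, sequential convex relaxation, restricted null space property, variable selection, error bound

## 1 Introduction

Consider the linear model
$$b=A\bar x+e,\tag{1}$$
in which $A\in\mathbb R^{m\times n}$ and $b\in\mathbb R^m$ are observed and $e$ is noise. The unknown vector $\bar x$ has a support $S$ of size $r$, where $2\le r<n$. A variable selection method aims to find $S$, and with it the oracle estimator
$$x^{\rm o}\in\operatorname*{arg\,min}_{{\rm supp}(x)\subset S}\|Ax-b\|^2.\tag{2}$$

The Lasso (Tibshirani, 1996) estimates $\bar x$ well under a restricted eigenvalue condition (Bickel et al., 2009), but it is biased. Zhang (2013) and Fan et al. (2014) reached the oracle estimator by following a good initial estimate with reweighted $\ell_1$-norm regularized problems. Fan et al. (2018) allowed these problems to be solved inexactly. In compressed sensing, Wang and Yin (2010) alternated thresholding with truncated $\ell_1$-norm minimization, and studied the subproblems through a truncated null space property.

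Bi, Yang and Pan (2024), cited below as BYP, proposed the algorithm iSCRA-TL1. At each iteration it permanently removes the largest penalized entries from the penalty. Their main result (Theorem 19) gives support identification and error bounds under a condition weaker than the robust null space property of Foucart and Rauhut (2013).

Theirs is the only proof of this result that we know. It controls the inexactness by first bounding the $\ell_1$-norms of the iterates and of $x^{\rm o}$. It runs through four lemmas, a proposition and a corollary on a single subproblem, and an induction that contains a separate estimate for the last iterate.

### 1.1 Main contributions

- We prove the theorem from one short lemma. The curvature of the least-squares loss absorbs the error of an inexact solve, at the price of a small fraction of the penalty and an explicit constant. Comparing an iterate with $\bar x$ then shows that some penalized entry is large. Comparing it with $x^{\rm o}$ shows that the entries outside $S$ are small, and gives all the error bounds.

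- The same computation bounds the final error by $\frac43\lambda r\varsigma/\sigma^2$. Here $\lambda$ is the regularization parameter, $\varsigma$ is the accuracy of the last solve, and $\sigma$ is the smallest $r$-sparse singular value of $A/\sqrt m$. The bound in BYP is of order $\sqrt\varsigma$.

- BYP use a constant $M$ as an upper bound for $\|\bar x\|_\infty$ and $\|x^{\rm o}\|_\infty$, but their formula has $\sigma$ where $\sigma^2$ is needed. We prove the theorem for every valid upper bound $M$, and give a counterexample for the formula as printed.

Several ingredients are borrowed. The strong convexity inequality behind Lemma 2(ii) is standard; see Bellec et al. (2018, Lemma A.2). Its use to cancel a term linear in the prediction error comes from proofs of sharp oracle inequalities (Koltchinskii et al., 2011; Bellec and Tsybakov, 2016, Proposition 4). Lemma 2(i), the expansion around $x^{\rm o}$, and the way the null space property is invoked are taken from BYP. Both their induction and ours follow the pattern familiar from orthogonal matching pursuit (Tropp, 2004). Everything we use is proved below.

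### 1.2 Notation

We write $[n]=\{1,\dots,n\}$ and $J^c=[n]\setminus J$. The symbol $\|\cdot\|$ is the Euclidean norm of a vector or the spectral norm of a matrix. A subscript selects entries of a vector or columns of a matrix. The $j$th largest of $|x_1|,\dots,|x_n|$ is $|x|_j^\downarrow$, and ${\rm supp}(x,r)$ is the set of indices of the $r$ largest. Put
$$\sigma_A(l):=\min\big\{\|Ax\|/\sqrt m:\ \|x\|=1,\ |{\rm supp}(x)|\le l\big\},\qquad \sigma:=\sigma_A(r).$$
If $\sigma>0$ and $\emptyset\ne U\subset S$, let $A_U^+:=(A_U^\top A_U)^{-1}A_U^\top$. For a fixed $\lambda>0$ and $J\subset[n]$, define
$$q(v):=\frac{\|v\|^2}{2m\lambda},\qquad G_J(x):=q(Ax-b)+\|x_{J^c}\|_1 .$$
We use the arithmetic–geometric mean inequality in the form
$$a\sqrt{r/m}\,\|v\|\le q(v)+\tfrac12\lambda ra^2\qquad(a\ge0).\tag{3}$$

### 1.3 Outline of this paper

Sections 2 and 3 recall the thresholds and the null space property that appear in the hypotheses. Section 4 presents the algorithm, the lemma, the theorem and the counterexample, and Section 5 concludes. The lemma and the theorem are proved in Appendix A.

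## 2 Lower bounds under the least-squares constraint

Fix $\varsigma_0\in[0,1)$ and let
$$\Omega:=\big\{x:\ q(Ax-b)\le q(e)+(1+\varsigma_0)\|\bar x\|_1\big\}.$$
Let $\Omega_0$ be the set of vectors that minimize $G_\emptyset-\langle\xi,\cdot\rangle$ for some $\xi$ with $\|\xi\|_\infty\le\varsigma_0$. The thresholds $\beta=(\beta_0,\dots,\beta_{r-1})$ of BYP are
$$\beta_0:=\inf_{x\in\Omega_0}\|x\|_\infty,\qquad \beta_j:=\inf_{x\in\Omega}|x|^\downarrow_{j+1}\quad(1\le j\le r-1).\tag{4}$$
For $x\in\Omega_0$ we have $q(Ax-b)\le G_\emptyset(x)-\langle\xi,x\rangle\le G_\emptyset(\bar x)-\langle\xi,\bar x\rangle$. Hence $\Omega_0\subset\Omega$ and $\beta_0\ge\beta_1\ge\dots\ge\beta_{r-1}$.

The set $\Omega$ contains $\bar x$. If $\beta_{r-1}>0$, it does not contain $0$. In that case these two facts give
$$\min_{i\in S}|\bar x_i|\ge\beta_{r-1}\qquad\text{and}\qquad q(b)>\|\bar x\|_1\ge\beta_{r-1}.\tag{5}$$

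## 3 Robust sequential restricted null space property

BYP work with the following condition, which they credit to Bi et al. (2024).

**Definition 1.** Let $\alpha_0\ge\dots\ge\alpha_{r-1}\ge0$, $M>0$, $\gamma\in(0,1)$ and $\tau>0$. We say that $A$ has the $(r,\alpha)$-rSRNSP$(M,\gamma,\tau)$ if
$$\sum_{i\in I}\min\{|d_i|,\,2M-|d_i|\}\le\gamma\|d_{U^c}\|_1+\tau\sqrt{r/m}\,\|Ad\|\tag{6}$$
whenever $\emptyset\ne I\subset U\subset[n]$, $|U|=r$ and $\|d_{U^c}\|_\infty\ge\alpha_{r-|I|}$.

Each summand on the left of (6) is at most $M$.

## 4 iSCRA-TL1 for sparse linear regression

### 4.1 The inexact sequential convex relaxation algorithm

We state the algorithm of BYP with its objective divided by $\lambda$.

> **Algorithm 1 (iSCRA-TL1).** Choose $\epsilon\ge0$, $\mu>0$, $\varrho\in(0,1]$ and accuracies $1>\varsigma_0\ge\varsigma_1\ge\dots\ge0$. Set $T^0=[n]$. For $k=1,2,\dots$, with $J=(T^{k-1})^c$:
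>
> 1. For some error vector with $\|\xi^{k-1}\|_\infty\le\varsigma_{k-1}$, find
> $$x^k\in\operatorname*{arg\,min}\big\{G_J(x)-\langle\xi^{k-1},x\rangle:\ \|x_J\|_\infty\le\mu\big\}.$$
> 2. Stop if $T^{k-1}=\emptyset$ or $\|x^k_{T^{k-1}}\|_\infty\le\epsilon$.
> 3. Otherwise put $I^k=\{i\in T^{k-1}:|x_i^k|\ge\varrho\|x^k_{T^{k-1}}\|_\infty\}$ and $T^k=T^{k-1}\setminus I^k$.

Since $\varsigma_0<1$, each objective is coercive on its feasible set, so a minimizer exists. The results below hold for every choice of error vectors and minimizers.

### 4.2 Theoretical certificates of Algorithm 1

When $\sigma>0$, BYP define
$$\kappa:=\max_{\emptyset\ne U\subset S}\ \max_{i\notin U}\|A_U^+A_i\|_1,\qquad
\widehat M:=\frac{(5+\kappa)\sqrt r\,\|b\|}{2\sqrt m\,\sigma}+\frac{5(1+\kappa)\|b\|^2}{8m\lambda}.$$
The following lemma removes the error vector from the analysis.

**Lemma 2.** *Let $\sigma>0$.*

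*(i) Every $d\in\mathbb R^n$ satisfies*
$$\|d\|_1\le(1+\kappa)\|d_{S^c}\|_1+\sigma^{-1}\sqrt{r/m}\,\|Ad\|.$$

*(ii) Let $\|\xi\|_\infty\le\varsigma$, and let $x$ minimize $G_J-\langle\xi,\cdot\rangle$ subject to $\|x_J\|_\infty\le\mu$. If ${\rm supp}(z)\subset S$ and $\|z\|_\infty\le\mu$, then*
$$G_J(x)\le G_J(z)+(1+\kappa)\varsigma\|x_{S^c}\|_1+\frac{\lambda r\varsigma^2}{2\sigma^2}.$$

**Assumption 1.** We have $\sigma>0$ and $\mu\ge M\ge\max\{\|\bar x\|_\infty,\|x^{\rm o}\|_\infty\}$. The constants $\gamma\in(0,1)$ and $\tau>0$ satisfy
$$\lambda\ge\frac{2\|A_{S^c}^\top(e-A_SA_S^+e)\|_\infty}{m(1-\gamma)},\qquad
\varsigma_0\le\frac{1-\gamma}{5(1+\kappa)},\qquad
\varrho\beta_{r-1}>\frac{18\widehat M\varsigma_0+5r\lambda\tau^2}{3(1-\gamma)}.$$

**Theorem 3.** *Let Assumption 1 hold, let $A$ have the $(r,\varrho\beta)$-rSRNSP$(M,\gamma,\tau)$, and let $6\widehat M\varsigma_0\le\epsilon<\beta_{r-1}$. Then Algorithm 1 stops at an iteration $\bar k\in\{2,\dots,r+1\}$, and the following statements hold.*

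*(i) For $k<\bar k$, the set $(T^{k-1})^c$ is a proper subset of $S$, while*
$$\textstyle\bigcup_{k=1}^{\bar k-1}I^k=(T^{\bar k-1})^c=S={\rm supp}(x^{\bar k},r).$$

*(ii) For $1\le k\le\bar k$, with $\Delta_k:=(r-|(T^{k-1})^c|)M+1.8\widehat M\varsigma_{k-1}$,*
$$\|x^k-x^{\rm o}\|_1\le\tfrac{10}3(1+\kappa)\Delta_k+\sigma^{-1}\sqrt{2r\lambda\Delta_k}.$$
*In particular,*
$$\|x^{\bar k}-x^{\rm o}\|_1\le6(1+\kappa)\widehat M\varsigma_{\bar k-1}+\sigma^{-1}\sqrt{3.6\lambda r\widehat M\varsigma_{\bar k-1}}.$$

*(iii) Moreover, $\|x^{\bar k}-x^{\rm o}\|_1\le\frac43\lambda r\varsigma_{\bar k-1}/\sigma^2$. Thus $x^{\bar k}=x^{\rm o}$ if $\varsigma_{\bar k-1}=0$.*

**Remark 4.** **(a)** Parts (i) and (ii) are the conclusions of Theorem 19 in BYP, and part (iii) is additional. BYP assume $\sigma_A(2r-1)>0$, which implies $\sigma>0$.

**(b)** The only other difference in the hypotheses concerns $M$. For $p=1,2$, let
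$$M_p:=\|\bar x\|_\infty+\frac{\sqrt r}{m\sigma^p}\|A^\top e\|_\infty .$$
We have $x^{\rm o}_S-\bar x_S=(A_S^\top A_S)^{-1}A_S^\top e$ and $\|(A_S^\top A_S)^{-1}\|\le1/(m\sigma^2)$. Hence $M=M_2$ is always a valid choice in Assumption 1.

BYP print $M=M_1$. They obtain $\|x^{\rm o}\|_\infty\le M_1$ in their Appendix A by bounding this matrix norm by $1/(m\sigma)$. Theorem 3 covers $M=M_1$ whenever $\|x^{\rm o}\|_\infty\le M_1$ does hold, for instance if $\sigma\ge1$ or $e=0$. Example 1 shows that this requirement cannot be dropped.

**(c)** When bounding the residual of an iterate, BYP discard the term $\|x_{J^c}\|_1-\langle\xi,x\rangle$. This term can be negative if $J\neq\emptyset$. Step 1 of our proof obtains the residual bound without assuming a sign for it.

The next example is not used in the proof of Theorem 3.

**Example 1.** For $t>0$, take $r=2$ and
$$A=t\begin{pmatrix}-1&1&0&0\\8&-6&-3&0\\0&0&1&-1\end{pmatrix},\qquad \bar x=(0.3,\,0.4,\,0,\,0)^\top,\qquad e=(0.9t,\,0,\,0)^\top .$$
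Then $b=(t,0,0)^\top=Ax^{\rm o}$ with $x^{\rm o}=(3,4,0,0)^\top$. The null space of $A$ is spanned by $h=(3,3,2,2)^\top$, so $\sigma_A(3)>0$. Since $M_1=0.4+O(t)$, we can fix $t$ with $M:=M_1\le\frac12$.

Let $\varsigma_k\equiv0$, $\epsilon=0$, $\varrho=1$ and $\gamma=\frac34$, and let $\mu\ge M$ be arbitrary. We show that for small $\lambda$ the conclusion fails although all the printed hypotheses hold.

**(1) The first selection is wrong.** The solutions of $Ax=b$ are the vectors $x^{\rm o}-sh$, whose $\ell_1$-norm is $|3-3s|+|4-3s|+4|s|$. The unique minimizer is $x^*=(0,1,-2,-2)^\top$, at $s=1$.

Every $x\in\Omega_0$ satisfies $q(Ax-b)+\|x\|_1\le\|x^*\|_1$. So these vectors stay bounded as $\lambda\downarrow0$, and $x^*$ is their only cluster point. For small $\lambda$, all of them lie within $\frac13$ of $x^*$ in the $\ell_\infty$-norm. Thus $\beta_0\ge\frac53$ and $\emptyset\ne I^1\subset\{3,4\}=S^c$.

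**(2) The rSRNSP holds.** If $|I|=2$ and $\|d_{U^c}\|_\infty\ge\beta_0$, the left side of (6) is at most $2M\le1\le\gamma\beta_0\le\gamma\|d_{U^c}\|_1$.

If $I=\{i\}$, the Lipschitz function $d\mapsto|d_i|-\frac34\|d_{U^c}\|_1$ is nonpositive on $\mathbb Rh$. It is therefore bounded above by a multiple of the distance from $d$ to $\mathbb Rh$, and hence by a multiple of $\|Ad\|$. This gives (6) with a constant $\tau$ independent of $\lambda$.

**(3) The remaining hypotheses hold.** The lower bound on $\lambda$ is zero, because $e$ lies in the range of $A_S$. For small $\lambda$,
$$\Omega\subset\Omega':=\{x:\|Ax-b\|^2\le0.9t^2\}.$$
The squared distance from $b$ to the span of any one column is at least $\frac{36}{37}t^2$, so $|x|_2^\downarrow>0$ on $\Omega'$. Since $\Omega'$ is the sum of a compact set and $\mathbb Rh$, the function $|x|_2^\downarrow$ is coercive on it and has a positive minimum. Thus $\beta_1$ stays bounded away from zero, and it exceeds $5r\lambda\tau^2/(3(1-\gamma))$ for small $\lambda$.

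## 5 Conclusions

Support identification, termination and the error bounds for iSCRA-TL1 all follow from one comparison inequality, tested at $\bar x$ and at $x^{\rm o}$. The constant $\widehat M$, which BYP introduce to bound the iterates, serves here only to express the result in their terms. The additive cost of a solve with accuracy $\varsigma$ is $\lambda r\varsigma^2/(2\sigma^2)$, and this is why the final error is at most linear in $\varsigma$.

## Appendix A. Proofs for the results of Section 4.2

### A.1 Proof of Lemma 2

(i) We have $d_S=A_S^+Ad-\sum_{i\notin S}d_iA_S^+A_i$. The smallest singular value of $A_S$ is at least $\sqrt m\,\sigma$, so
$$\|A_S^+Ad\|_1\le\sqrt r\,\|A_S^+Ad\|\le\sigma^{-1}\sqrt{r/m}\,\|Ad\|.$$
The sum over $i\notin S$ has $\ell_1$-norm at most $\kappa\|d_{S^c}\|_1$. Adding $\|d_{S^c}\|_1$ gives (i).

(ii) Put $F=G_J-\langle\xi,\cdot\rangle$ and $d=x-z$. The function $F$ is the quadratic $q(A\,\cdot-b)$ plus a convex function, and the segment from $x$ to $z$ is feasible. So for $0<s<1$,
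$$F(x)\le F(x-sd)\le(1-s)F(x)+sF(z)-s(1-s)q(Ad).$$
Subtract $F(x)$, divide by $s$, and let $s\downarrow0$. This gives
$$G_J(x)-G_J(z)\le\langle\xi,d\rangle-q(Ad)\le\varsigma\|d\|_1-q(Ad).$$
Now apply (i), noting that $d_{S^c}=x_{S^c}$, and then (3) with $a=\varsigma/\sigma$ and $v=Ad$. The two terms $q(Ad)$ cancel, which leaves (ii). ∎

### A.2 Proof of Theorem 3

Consider an iteration $k$ at which $J:=(T^{k-1})^c$ is contained in $S$. This is true for $k=1$. Write
$$x=x^k,\qquad j=|J|,\qquad u=\|x_{S^c}\|_1,\qquad \delta=\frac{\lambda r\varsigma_{k-1}^2}{2\sigma^2}.$$
Lemma 2(ii) and Assumption 1 give
$$G_J(x)\le G_J(z)+0.2(1-\gamma)u+\delta\qquad\text{for }z\in\{\bar x,\,x^{\rm o}\}.\tag{7}$$

We first relate $\delta$ to the constants of the theorem. By (5), $q(b)>\beta_{r-1}>6\widehat M\varsigma_0$. The first term in the definition of $\widehat M$ then gives
$$\widehat M^2\ge2\lambda r\,q(b)/\sigma^2>12\widehat M\lambda r\varsigma_0/\sigma^2 .$$
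Hence $\lambda r\varsigma_0/\sigma^2<\widehat M/12$, and in particular
$$\delta\le1.8\widehat M\varsigma_{k-1},\qquad\text{so that}\qquad \tfrac{10}3\delta\le\epsilon<\beta_{r-1}.\tag{8}$$

**Step 1: comparison with $\bar x$.** If $j=0$, then $x\in\Omega_0$ by definition. If $j\ge1$, then $\delta\le\|\bar x_J\|_1$ by (5) and (8). Since $u\le\|x_{J^c}\|_1$, inequality (7) yields
$$q(Ax-b)\le q(e)+\|\bar x_{J^c}\|_1+\delta\le q(e)+\|\bar x\|_1,$$
so $x\in\Omega$. In either case, (4) gives
$$\|x_{J^c}\|_\infty\ge|x|^\downarrow_{j+1}\ge\beta_j>\epsilon\qquad\text{if }j<r.\tag{9}$$

**Step 2: comparison with $x^{\rm o}$.** Put $d=x-x^{\rm o}$, so that $d_{S^c}=x_{S^c}$. The residual $w=b-Ax^{\rm o}=e-A_SA_S^+e$ satisfies $A_S^\top w=0$. By the lower bound on $\lambda$,
$$q(Ax-b)-q(Ax^{\rm o}-b)=q(Ad)-\frac{\langle x_{S^c},A_{S^c}^\top w\rangle}{m\lambda}\ge q(Ad)-0.5(1-\gamma)u .$$
The triangle inequality and $|x_i^{\rm o}|\le M$ give $|x^{\rm o}_i|-|x_i|\le\min\{|d_i|,\,2M-|d_i|\}$. Substituting both estimates into (7), we obtain
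$$q(Ad)+(0.3+0.7\gamma)u\le\sum_{i\in S\setminus J}\min\{|d_i|,\,2M-|d_i|\}+\delta.\tag{10}$$

**Step 3: selection and termination.** Suppose first that $j<r$. We claim that $\|x_{S^c}\|_\infty<\varrho\beta_j$. If not, (6) applies with $U=S$ and $I=S\setminus J$. By (3) with $a=\tau$, the sum in (10) is then at most $\gamma u+q(Ad)+\frac12\lambda r\tau^2$. With (8) and Assumption 1, this gives
$$\varrho\beta_j\le u\le\frac{10\delta+5\lambda r\tau^2}{3(1-\gamma)}<\varrho\beta_{r-1},$$
a contradiction.

By (9), the algorithm does not stop, $I^k$ is nonempty, and $|x_i|\ge\varrho\beta_j$ for all $i\in I^k$. The claim shows that $I^k\subset S\setminus J$. Thus $J$ grows strictly and stays inside $S$. Starting from $\emptyset$, it first equals $S$ at an iteration $\bar k\in\{2,\dots,r+1\}$.

At that iteration the sum in (10) is empty, and $x\in\Omega$ by Step 1. So (8) gives
$$\|x_{S^c}\|_\infty\le u\le\tfrac{10}3\delta\le\epsilon<\beta_{r-1}\le|x|_r^\downarrow .$$
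The algorithm therefore stops, and ${\rm supp}(x,r)=S$. This proves (i).

**Step 4: error bounds.** For every $k\le\bar k$, the right side of (10) is at most $\Delta:=(r-j)M+\delta$. Hence $u\le\frac{10}3\Delta$ and $q(Ad)\le\Delta$, and Lemma 2(i) gives
$$\|x^k-x^{\rm o}\|_1\le\tfrac{10}3(1+\kappa)\Delta+\sigma^{-1}\sqrt{2r\lambda\Delta}.$$
Part (ii) follows, since $\Delta\le\Delta_k$ by (8). For $k=\bar k$ we have $\Delta=\delta$, and the right side equals
$$\Big(1+\tfrac53(1+\kappa)\varsigma_{\bar k-1}\Big)\frac{\lambda r\varsigma_{\bar k-1}}{\sigma^2}.$$
As $(1+\kappa)\varsigma_{\bar k-1}\le\frac15$, this proves (iii). ∎

## References

P. C. Bellec, G. Lecué and A. B. Tsybakov. Slope meets Lasso: improved oracle bounds and optimality. *Annals of Statistics*, 46, 2018.

P. C. Bellec and A. B. Tsybakov. Bounds on the prediction error of penalized least squares estimators with convex penalty. arXiv:1609.06675, 2016.

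S. Bi et al. Sparse signal reconstruction: sequential convex relaxation, restricted null space property, and error bounds. 2024. Not consulted; the attribution in Section 3 follows BYP.

S. Bi, Y. Yang and S. Pan. Sparse linear regression: sequential convex relaxation, robust restricted null space property, and variable selection. arXiv:2411.01237, 2024.

P. J. Bickel, Y. Ritov and A. B. Tsybakov. Simultaneous analysis of Lasso and Dantzig selector. *Annals of Statistics*, 37, 2009.

J. Fan, H. Liu, Q. Sun and T. Zhang. I-LAMM for sparse learning: simultaneous control of algorithmic complexity and statistical error. *Annals of Statistics*, 46, 2018.

J. Fan, L. Xue and H. Zou. Strong oracle optimality of folded concave penalized estimation. *Annals of Statistics*, 42, 2014.

S. Foucart and H. Rauhut. *A Mathematical Introduction to Compressive Sensing*. Birkhäuser, 2013.

V. Koltchinskii, K. Lounici and A. B. Tsybakov. Nuclear-norm penalization and optimal rates for noisy low-rank matrix completion. *Annals of Statistics*, 39, 2011.

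R. Tibshirani. Regression shrinkage and selection via the Lasso. *Journal of the Royal Statistical Society, Series B*, 58, 1996.

J. A. Tropp. Greed is good: algorithmic results for sparse approximation. *IEEE Transactions on Information Theory*, 50, 2004.

Y. Wang and W. Yin. Sparse signal reconstruction via iterative support detection. *SIAM Journal on Imaging Sciences*, 3, 2010.

T. Zhang. Multi-stage convex relaxation for feature selection. *Bernoulli*, 19, 2013.
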